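\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{The Single-Item Batched Prophet Inequality:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alaei, Makhdoumi, Malekian, and Niazadeh (2022) claim that $k$ thresholds recover a $1-e^{-k}$ fraction of the expected maximum of i.i.d.\ rewards in their batched prophet inequality. They deduce the same revenue guarantee for a single-item descending auction with $k$ price levels. We show that, as a guarantee over all distributions and numbers of buyers, this is false for every $k\ge2$, however the thresholds or prices are chosen. In its place we prove the factor $\cos^2\frac{\pi}{2k+2}$, using one product inequality and Cauchy--Schwarz. This factor holds for independent, nonnegative, atomless rewards under any tie-breaking rule. It also holds for revenue at a symmetric equilibrium when values are i.i.d.\ and regular. In the original i.i.d.\ model, we show that the best possible factor is $1-(1+o(1))\frac{\pi^2}{12k^2}$.
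\end{abstract}

\section{Introduction}

A descending price auction with a suitable reserve maximizes revenue when one item is sold to buyers with i.i.d.\ regular values, but its clock passes through a continuum of prices. A posted price takes one round and gives up some revenue. Between the two lies the descending auction whose clock visits at most $k$ announced prices, the $k$-DPA.

\citet{AMMN} reduce the design of this auction to a selection problem, the \emph{batched prophet inequality}. A decision-maker tries $k$ decreasing thresholds on $n$ hidden rewards. At the first threshold that some reward meets, she receives a random one of the rewards that meet it. The main theorem of that paper asserts that certain explicit thresholds earn $1-e^{-k}$ of the expected maximum.\footnote{This is their Theorem~1. All references to that paper are to the arXiv version of March 2022.} This leads to our questions:

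\begin{quote}
\emph{What fraction of the optimum do $k$ levels guarantee, and how simply can the guarantee be proved?}
\end{quote}

The asserted theorem is false, so we cannot give a simpler proof of it at its stated strength. We determine exactly when it holds, and we replace it with a theorem that has a short proof and the best possible order of convergence.

\subsection{Main Contribution}

All our guarantees concern a single item. The first result settles the original claim.

\medskip
\noindent\textbf{Main Result 1 (informal):} \emph{The thresholds of \citet{AMMN} guarantee $1-e^{-k}$ if and only if $k=1$ or $n=1$ (Proposition~\ref{prop:balanced}). For each $k\ge2$ there are i.i.d.\ instances on which no thresholds reach this factor, and regular instances on which no $k$-DPA reaches it at a symmetric equilibrium (Corollary~\ref{cor:iff}).}
\medskip

For the replacement, write the probability that all rewards lie below a threshold as $\cos^2\theta$, and space the angles $\theta$ equally.

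\medskip
\noindent\textbf{Main Result 2 (informal):} \emph{For independent, nonnegative, atomless rewards, these thresholds earn $\cos^2\frac{\pi}{2k+2}$ of the expected maximum under any tie-breaking rule (Theorem~\ref{thm:cos}). For i.i.d.\ regular buyers, at most $k$ explicit prices earn this fraction of the optimal revenue at a symmetric equilibrium (Corollary~\ref{cor:rev}).}
\medskip

The proof, in Section~\ref{sec:proof}, compares the selected reward with the maximum at one level $v$ at a time. Only the two thresholds around $v$ matter. Hence it needs no recursion over rounds and no sum over the number of tied rewards. The loss it guarantees is within a factor of three of the best possible.

\medskip
\noindent\textbf{Main Result 3 (informal):} \emph{In the i.i.d.\ model with uniform tie-breaking, the relative loss of the best $k$ levels, in the worst case over distributions and $n$, is at least $\frac13\sin^2\frac{\pi}{2k+2}$. It is asymptotic to $\frac{\pi^2}{12k^2}$ (Theorem~\ref{thm:sharp}).}
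\medskip

For example, the worst-case guarantee of four price levels lies between $90.4\%$ and $96.8\%$. The original claim puts it above $98\%$.

\subsection{Further Related Literature}

\paragraph{Auctions with few bid levels}
The rate $1/k^2$ is well known in related models. \citet{Wilson} found it for rationing with $k$ priority classes. The closest result is that of \citet{BNS}. For values in a bounded interval, they show that $k$ possible bids cause an additive loss of $O(1/k^2)$ and that this is tight for uniform values. Their lower bound already rules out exponential convergence, and our warm-up in Section~\ref{sec:balanced} is an instance of it. Our bounds are multiplicative, allow unbounded values, and are uniform in $n$. We are not aware of an earlier statement of the cosine factor or of the constant $\pi^2/12$ for this problem. The model and its reduction to thresholds are due to \citet{AMMN}, building on \citet{Myerson}. We reprove the parts of the reduction that we use.

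\paragraph{Prophet inequalities}
For $k=1$, Theorem~\ref{thm:cos} is the median rule of \citet{SC}. Taking thresholds from the quantiles of the maximum, and comparing tail probabilities level by level, are established techniques; see \citet{CSZ}. The single-threshold factor $1-1/e$ for i.i.d.\ rewards is also known \citep{CFHOV,EHKS}. \citet{PST} limit the number of thresholds in the sequential i.i.d.\ problem, and \citet{HS} study threshold tests applied to individual rewards. In the batched problem, every threshold is applied to all rewards at once.

\medskip
\noindent\textbf{Organization:} Section~\ref{sec:model} gives the model and the reduction. Section~\ref{sec:single} refutes the original theorem and proves its replacement. Section~\ref{sec:opt} treats optimized thresholds, and Section~\ref{sec:conclusion} concludes. Deferred proofs appear in full in the Appendix.

\section{Problem Formulation, Equilibrium, and Reduction}\label{sec:model}

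\subsection{The Environment}

One item is offered to $n$ buyers with quasi-linear utilities. Their values are nonnegative and i.i.d., with a CDF $G$ that has finite mean and a density $g$, positive inside an interval and zero outside it. We call $G$ \emph{regular} if the virtual value $\phi(v)=v-(1-G(v))/g(v)$ is nondecreasing on that interval.

\begin{definition}[$k$-DPA]
The seller announces at most $k$ prices. Each buyer bids one of them or abstains. A uniformly random highest bidder, if there is one, wins and pays her bid.
\end{definition}

We use two standard facts from \citet{Myerson}. First, expected revenue at a Bayes--Nash equilibrium equals the expected virtual value of the winner (zero if there is none), minus the sum of the expected utilities of the buyers' lowest types. Second, for regular $G$ the optimal expected revenue is $\E[\phi^+(\max_i v_i)]$, where $\phi^+=\max\{\phi,0\}$.

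\begin{definition}[Batched prophet inequality]
Rewards $V_1,\dots,V_n$ are independent and nonnegative, with finite means and continuous CDFs $F_1,\dots,F_n$. Given thresholds $\tau_1>\dots>\tau_k\ge0$, let $j$ be the first index such that $V_i\ge\tau_j$ for some $i$. The selected reward $W$ is one of the rewards that meet $\tau_j$. If there is no such index, $W=0$. The benchmark is $\OPT=\E[\Vmax]$, where $\Vmax=\max_iV_i$.
\end{definition}

Put $\tau_0=\infty$ and $\tau_{k+1}=0$, and call $[\tau_j,\tau_{j-1})$ the $j$th \emph{cell}. In the \emph{i.i.d.\ model}, which is the model of \citet{AMMN}, all $F_i$ equal one CDF $F$ and ties are broken uniformly. In that model, given that the selection is made in a particular cell, $W$ has law $F$ conditioned on that cell. We work in the i.i.d.\ model except in Theorem~\ref{thm:cos}.

\subsection{The Two Ratios}

Let $\Gamma_{\rm pro}(k)$ be the infimum, over $n$ and $F$, of the supremum of $\E[W]/\OPT$ over at most $k$ thresholds. Let $\Gamma_{\rm rev}(k)$ be the infimum, over $n$ and regular $G$, of the supremum of the fraction of optimal revenue earned by a $k$-DPA at a symmetric Bayes--Nash equilibrium. Every statement about $\Gamma(k)$ below is asserted for both ratios.

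\subsection{Equilibrium and Reduction}

Prices and thresholds describe the same allocations.

\begin{proposition}\label{prop:eq}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] Every symmetric equilibrium of a $k$-DPA almost surely allocates as the batched selection rule does for some list of at most $k$ thresholds on the values.
\item[(ii)] Let $c_1>\dots>c_\ell$ lie in the support of $G$, with $G(c_1)<1$, and put $c_0=\infty$. Let $w_j$ be the average of $u^{n-1}$ over $[G(c_j),G(c_{j-1})]$, and let $w_{\ell+1}=0$. The prices
\begin{equation}\label{eq:prices}
p_j=\frac1{w_j}\sum_{i=j}^{\ell}(w_i-w_{i+1})\,c_i
\end{equation}
have a symmetric equilibrium with thresholds $c_1,\dots,c_\ell$, in which the lowest type has utility zero.
\end{enumerate}
\end{proposition}

Call thresholds \emph{$\gamma$-dominating} if
\[
\Prob[W>v]\ge\gamma\,\Prob[\Vmax>v]\qquad\text{for all }v\ge0.
\]
The thresholds may be drawn at random, independently of the rewards. The probability on the left then includes that draw.

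\begin{proposition}\label{prop:red}
Suppose a possibly random list of at most $k$ thresholds is $\gamma$-dominating. Then some realization of the list has $\E[W]\ge\gamma\,\OPT$. If the rewards are i.i.d.\ from a regular $G$, then some $k$-DPA for $n$ buyers with law $G$ earns at least $\gamma$ times the optimal revenue at a symmetric equilibrium.
\end{proposition}

Both propositions are proved in the Appendix.

\section{Batched Prophet Inequality with Explicit Thresholds}\label{sec:single}

\subsection{Why the Balanced Thresholds Fail}\label{sec:balanced}

Theorem~1 of \citet{AMMN} asserts that the \emph{balanced thresholds}, defined by $F(\tau_j)^n=e^{-j}$, always give $\E[W]\ge(1-e^{-k})\OPT$.

\begin{proposition}\label{prop:balanced}
If $k=1$ or $n=1$, the balanced thresholds are $(1-e^{-k})$-dominating. If $k,n\ge2$, they satisfy
\[
\inf_F\frac{\E[W]}{\OPT}\le\frac{1-e^{-1}}{n(1-e^{-1/n})}\le\frac{1+e^{-1/2}}2<0.81<1-e^{-k}.
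\]
\end{proposition}

\begin{proof}
For $n=1$, we have $\Prob[W>v]=\min\{1-F(v),\,1-e^{-k}\}$, which is at least the product of these two numbers. For $k=1$, the inequality $1-e^{-1/n}\le1/n$ and the union bound give
\[
\Prob[W>v]=(1-e^{-1})\min\Big\{1,\frac{1-F(v)}{1-e^{-1/n}}\Big\}\ge(1-e^{-1})\,\Prob[\Vmax>v].
\]
For $k,n\ge2$, take $V_i=U_i^N$ with $U_i$ uniform on $[0,1]$. Then $\OPT=n/(n+N)$ and $\tau_1=e^{-N/n}$. Any reward selected after the first round is below $\tau_1$, so
\[
\E[W]\le(1-e^{-1})\,\E[V_1\mid V_1\ge\tau_1]+\tau_1\le\frac{1-e^{-1}}{(N+1)(1-e^{-1/n})}+e^{-N/n}.
\]
Divide by $\OPT$, let $N\to\infty$, and note that $n(1-e^{-1/n})$ increases with $n$.
\end{proof}

As $n\to\infty$, the first bound tends to $1-1/e$. Thus the later balanced thresholds add nothing in the worst case.

\begin{remark}[The gap in the original proof]
That proof conditions on all rewards being below $\tau_1$, but credits the second round with the unconditional surplus $\sum_i\E[(V_i-\tau_2)^+]$. The correct term is $\sum_i\E[(V_i-\tau_2)^+\mid V_i<\tau_1]$. The second round therefore competes with $\E[\Vmax\mid\Vmax<\tau_1]$, which in the example above is negligible compared with $\OPT$.
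\end{remark}

\noindent\textbf{Warm Up (Uniform Distribution):} A short calculation, in the spirit of \citet{BNS}, shows that moving the thresholds cannot restore an exponential rate. Take two uniform rewards on $[0,1]$, so that $\OPT=2/3$. Both land in a given cell of length $\ell$ with probability $\ell^2$, and the expected loss is then at least $\ell/6$. The $k+1$ cell lengths sum to one, so convexity gives
\[
\OPT-\E[W]\ge\frac16\sum_{j=1}^{k+1}\ell_j^3\ge\frac{1}{6(k+1)^2}=\frac{\OPT}{4(k+1)^2}.
\]
This exceeds $e^{-k}\,\OPT$ for all $k\ge5$.

\subsection{Approximations Using Equally Spaced Angles}

Let $H=\prod_iF_i$ be the CDF of $\Vmax$.

\begin{theorem}\label{thm:cos}
For independent nonnegative rewards with continuous CDFs, choose thresholds with
\[
H(\tau_j)=\cos^2\frac{j\pi}{2k+2},\qquad j=1,\dots,k.
\]
Under every tie-breaking rule, they are $\cos^2\frac{\pi}{2k+2}$-dominating. In particular,
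\[
\E[W]\ge\cos^2\Big(\frac{\pi}{2k+2}\Big)\OPT\ge\Big(1-\frac{\pi^2}{4(k+1)^2}\Big)\OPT.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:cos}}\label{sec:proof}

Take any angles $0=\theta_0<\theta_1<\dots<\theta_{k+1}=\pi/2$, and thresholds with $H(\tau_j)=\cos^2\theta_j$. We show that
\begin{equation}\label{eq:cell}
\Prob[W>v]\ge\cos^2(\theta_j-\theta_{j-1})\,\Prob[\Vmax>v]\qquad\text{for }v\in[\tau_j,\tau_{j-1}).
\end{equation}
Equal spacing and integration over $v$ then give the theorem.

If $j=k+1$, then $\Prob[W>v]=1-H(\tau_k)=\cos^2(\pi/2-\theta_k)$, and \eqref{eq:cell} holds. Otherwise let $a_i\ge x_i\ge b_i>0$ be the values of $F_i$ at $\tau_{j-1}$, $v$, and $\tau_j$. Let $A$, $X$, and $B$ be their products over $i$. We may assume that $\Prob[\Vmax>v]=1-X$ is positive.

We have $W>v$ in two disjoint cases. In the first, some reward is at least $\tau_{j-1}$. In the second, all rewards lie in $[0,\tau_j)\cup(v,\tau_{j-1})$, but not all lie in $[0,\tau_j)$. Since $(a_i-x_i)(x_i-b_i)\ge0$, we have $b_i+a_i-x_i\ge a_ib_i/x_i$. Hence
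\[
\Prob[W>v]\ge1-A+\prod_i(b_i+a_i-x_i)-B\ge1-A-B+\frac{AB}{X}.
\]
Divide by $1-X$ and apply Cauchy--Schwarz, using $(1-X)+X=1$:
\[
\frac{\Prob[W>v]}{\Prob[\Vmax>v]}\ge\frac{(1-A)(1-B)}{1-X}+\frac{AB}{X}\ge\Big(\sqrt{(1-A)(1-B)}+\sqrt{AB}\Big)^2.
\]
As $A=\cos^2\theta_{j-1}$ and $B=\cos^2\theta_j$, the right side equals $\cos^2(\theta_j-\theta_{j-1})$. \qed

\subsection{The Price Trajectory for Revenue}

\begin{corollary}\label{cor:rev}
For one item and i.i.d.\ regular buyers, some $k$-DPA earns at least $\cos^2\frac{\pi}{2k+2}$ of the optimal revenue at a symmetric equilibrium.
\end{corollary}

This follows from Theorem~\ref{thm:cos} and Proposition~\ref{prop:red}, whose proof gives the prices. Let $\rho$ be the infimum of the values in the support at which $\phi\ge0$. For $n=1$, post the price $\rho$. For $n\ge2$, set
\[
c_j=\max\Big\{\rho,\;G^{-1}\Big(\cos^{2/n}\frac{j\pi}{2k+2}\Big)\Big\},\qquad j=1,\dots,k,
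\]
delete repetitions, and apply \eqref{eq:prices}.

\begin{remark}
The other two theorems of \citet{AMMN} also fail as stated. For uniform values on $[0,1]$, the lowest price in their Theorem~2 is $(1+e^{-k/n})/2$. As $n\to\infty$, the revenue then tends to $1-e^{-k/2}$, while the optimum tends to $1$. The multi-unit factor in their Theorem~3 exceeds $1.05$ for two units, $k=3$, and small $\epsilon$.
\end{remark}

\section{Extension to Optimized Thresholds}\label{sec:opt}

We now let the thresholds depend arbitrarily on the distribution.

\begin{theorem}\label{thm:sharp}
Let $\delta_k=\pi/(2k+2)$. In the single-item i.i.d.\ model, both ratios satisfy:
\begin{enumerate}
\item[(i)] $\frac13\delta_k\sin\delta_k\le1-\Gamma(k)\le\sin^2\delta_k$ for all $k\ge1$;
\item[(ii)] $k^2(1-\Gamma(k))\to\pi^2/12$ as $k\to\infty$;
\item[(iii)] $\Gamma(2)<0.864$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:iff}
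$\Gamma(k)\ge1-e^{-k}$ if and only if $k=1$.
\end{corollary}

\begin{proof}
For $k=1$, use Propositions~\ref{prop:red} and~\ref{prop:balanced}. For $k=2$, use part~(iii) and $1-e^{-2}>0.8646$. For $k=3$, we have $\frac13\delta_3\sin\delta_3>0.05>e^{-3}$. For $k\ge3$ we have $\delta_{k+1}\ge\frac45\delta_k$, and so $\sin\delta_{k+1}\ge\frac45\sin\delta_k$ by concavity. Since $(4/5)^2>1/e$, induction covers all larger $k$.
\end{proof}

We prove parts (i) and (ii) here, and part (iii) in the Appendix.

\subsection{A Hard Instance: Proof of Part (i)}

The upper bound on $1-\Gamma(k)$ is Theorem~\ref{thm:cos} with Corollary~\ref{cor:rev}. For the lower bound, write a reward $v$ as a function $r(t)$ of $t=-\ln H(v)$, and let $n\to\infty$. For $0=t_0<t_1<\dots<t_k<\infty$, the limiting payoffs are
\[
\OPT(r)=\int_0^\infty r(t)e^{-t}\,dt,\qquad
\ALG(r;\mathbf t)=\sum_{j=1}^k\frac{e^{-t_{j-1}}-e^{-t_j}}{t_j-t_{j-1}}\int_{t_{j-1}}^{t_j}r(t)\,dt.
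\]
The following lemma, proved in the Appendix, justifies passing to this limit.

\begin{lemma}\label{lem:limit}
Let $r:(0,\infty)\to(0,\infty)$ be continuous and strictly decreasing. Suppose that $r(t)=O(t^{-1/2})$ as $t\to0$ and that $r-r(\infty)$ is integrable. Then $\Gamma(k)\le\sup_{\mathbf t}\ALG(r;\mathbf t)/\OPT(r)$.
\end{lemma}

Simpson's rule overestimates the integral of a function whose fourth derivative is nonnegative. Applied to $e^{-t}$ on $[s,t]$, and to the cosine on $[-h,h]$ with $0<h\le\pi/2$, it gives
\begin{equation}\label{eq:simpson}
\frac{e^{-s}-e^{-t}}{t-s}\le\frac{e^{-s}+4e^{-(s+t)/2}+e^{-t}}6,\qquad\frac{\sin h}{h}\le\frac{2+\cos h}3.
\end{equation}
These are a classical bound on the logarithmic mean \citep{Carlson} and the Cusa--Huygens inequality.

Take $r(t)=(e^t-1)^{-1/2}$ and substitute $e^{-t}=\cos^2\theta$. Then $r(t)\,dt=2\,d\theta$, and $\OPT(r)=\pi/2$. Consider a cell with angles $a<b$ and width $h=b-a$. Its contribution to $\OPT(r)$ is
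\[
\int_a^b2\cos^2\theta\,d\theta=h+\sin h\cos(a+b).
\]
By the first inequality in \eqref{eq:simpson}, its contribution to $\ALG(r;\mathbf t)$ is at most
\[
\frac h3\big(\cos^2a+4\cos a\cos b+\cos^2b\big)=\frac h3\big(1+2\cos h+(2+\cos h)\cos(a+b)\big).
\]
This bound also holds for the last cell, which contributes zero. In the difference of the two displays, the coefficient of $\cos(a+b)$ is nonpositive, by the second inequality in \eqref{eq:simpson}. Replacing $\cos(a+b)$ by $1$ shows that the cell loses at least
\[
L(h)=\sin h-h\cos h=\int_0^hu\sin u\,du.
\]
The function $L$ is convex on $[0,\pi/2]$. Moreover, $L(h)\ge\frac13h^2\sin h$, because $\sin u\ge(u/h)\sin h$ on $[0,h]$. The $k+1$ widths have mean $\delta_k$, so the total loss is at least
\[
(k+1)L(\delta_k)\ge\frac\pi2\cdot\frac13\delta_k\sin\delta_k.
\]
Lemma~\ref{lem:limit} completes the proof. \qed

\subsection{Randomly Shifted Angles: Proof of Part (ii)}

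Part (i) gives $\liminf k^2(1-\Gamma(k))\ge\pi^2/12$. For the matching bound we use the standard device of a randomly shifted grid.

Fix $\eta\in(0,\pi/4)$, let $k\ge4$, and put $h=(\pi/2+2\eta)/(k-3)$. Cut each of $[0,\eta]$ and $[\pi/2-\eta,\pi/2]$ into $\lceil2\eta/h\rceil$ equal pieces. Cut the middle interval at the points of a uniformly shifted grid of spacing $h$. This produces at most $(\pi/2+2\eta)/h+3=k$ angles in $(0,\pi/2)$. Use the corresponding thresholds.

Fix $v$, and write $H(v)=\cos^2\theta=e^{-t}$. If $v$ lies in one of the fixed end cells, then \eqref{eq:cell} bounds the relative loss in tail probability by $\sin^2(h/2)\le h^2/4$.

Otherwise, condition on the shift. Let $a\le\theta\le b$ be the angles of the cell containing $v$, and write $\cos^2a=e^{-t_a}$ and $\cos^2b=e^{-t_b}$. Then $\Prob[W>v]=1-e^{-t_a}+\lambda(e^{-t_a}-e^{-t_b})$, where
\[
\lambda=\Prob[V_1>v\mid V_1\text{ lies in the cell}]=\frac{1-e^{-(t-t_a)/n}}{1-e^{-(t_b-t_a)/n}}\ge\frac{t-t_a}{t_b-t_a}
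\]
by concavity. So the loss is at most the gap between $e^{-t}$ and its chord over $[t_a,t_b]$. The error bound for linear interpolation and $dt/d\theta=2\tan\theta$ give
\[
\Prob[\Vmax>v]-\Prob[W>v]\le\tfrac12e^{-t_a}(t-t_a)(t_b-t)\le2\cos^2a\,\tan^2b\;(\theta-a)(b-\theta).
\]
Since $\Prob[\Vmax>v]\ge\sin^2a$, the relative loss is at most $2(\tan b/\tan a)^2(\theta-a)(b-\theta)$.

Here $a,b\in[\eta,\pi/2-\eta]$ and $b-a\le h$, so $\tan b/\tan a=1+O_\eta(h)$. Almost surely, $[a,b]$ lies inside the grid interval containing $\theta$, and the position of $\theta$ in that interval is uniform. Therefore
\[
\E[(\theta-a)(b-\theta)]\le h^2\int_0^1u(1-u)\,du=\frac{h^2}6.
\]
The random thresholds are thus $\gamma$-dominating with $1-\gamma=(1+O_\eta(h))h^2/3$, uniformly in $n$ and $F$. By Proposition~\ref{prop:red}, $\limsup k^2(1-\Gamma(k))\le(\pi/2+2\eta)^2/3$. Let $\eta\to0$. \qed

\section{Conclusion}\label{sec:conclusion}

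For one item and i.i.d.\ regular buyers, restricting a descending auction to $k$ prices costs a worst-case fraction $(1+o(1))\pi^2/(12k^2)$ of the optimal revenue. The guarantee $1-e^{-k}$ survives only for $k=1$. Equally spaced angles come within a factor of three of the optimal worst-case loss for every $k$, and their analysis needs only Cauchy--Schwarz and a product inequality. We have not determined the exact ratio for fixed $k\ge2$, or the correct guarantee for several units.

\appendix
\section{Omitted Proofs}

\subsection*{Proof of Proposition~\ref{prop:eq}}

Suppose each rival abstains or bids below $p$ with probability $y$, and bids exactly $p$ with probability $z-y>0$. Break ties by independent uniform priorities. Conditioning on the bidder's own priority shows that the bid $p$ wins with probability equal to the average of $u^{n-1}$ over $[y,z]$. So the bids used with positive probability have positive winning probabilities that increase strictly with the bid.

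(i) Let values $v<v'$ have best responses that win with probabilities $w$ and $w'$. Adding the two best-response inequalities gives $(v'-v)(w'-w)\ge0$. Hence, outside a null set, bids are nondecreasing in value, with abstention as the lowest action. Such a strategy is described by at most $k$ thresholds.

(ii) We have $w_1>\dots>w_\ell>0$ and $p_\ell=c_\ell$. For $j<\ell$, the price $p_j$ is a strict convex combination of $c_j$ and $p_{j+1}$, and $p_{j+1}\le c_{j+1}<c_j$. So the prices decrease strictly. Suppose the rivals bid $p_j$ on $[c_j,c_{j-1})$ and abstain below $c_\ell$. A buyer with value $v$ who bids $p_j$ obtains
\[
w_j(v-p_j)=\sum_{i=j}^\ell(w_i-w_{i+1})(v-c_i),
\]
and abstaining gives the empty sum. The sum is largest when it contains exactly the terms with $c_i\le v$, which is what the rivals' strategy prescribes. Types $v\le c_\ell$ obtain zero. \qed

\subsection*{Proof of Proposition~\ref{prop:red}}

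Let $\psi\ge0$ be nondecreasing with $\psi(0)=0$. Each nonempty set $\{\psi>y\}$ is a half-line, and neither $W$ nor $\Vmax$ has an atom in $(0,\infty)$. Integrating the domination inequality over $y\ge0$ gives $\E[\psi(W)]\ge\gamma\,\E[\psi(\Vmax)]$. For a fixed $\psi$, some realization of the thresholds does at least as well as this average. The choice $\psi(v)=v$ proves the first claim.

For revenue, let $\rho$ be the infimum of the values in the support at which $\phi\ge0$. If $n=1$, the single price $\rho$ is optimal. If $n\ge2$, take $\psi=\phi^+$, extended by zero below the support, and fix a realization as above. Raise every threshold below $\rho$ to $\rho$, and discard thresholds whose cells have probability zero.

Use the same random priorities before and after this change. A winner with value above $\rho$ still wins, and almost surely no winner has negative virtual value. So the expected virtual value of the new winner is at least $\E[\phi^+(W)]\ge\gamma\,\E[\phi^+(\Vmax)]$. Proposition~\ref{prop:eq}(ii) and Myerson's two facts turn this into the revenue guarantee. \qed

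\subsection*{Proof of Lemma~\ref{lem:limit}}

Let $T,T_1,\dots,T_n$ be independent exponential variables of mean $n$, and put $V_i=r(T_i)$. Since $\min_iT_i$ is exponential with mean one, $\OPT=\OPT(r)$. Thresholds on the rewards correspond to times $t_j$, and
\[
\E[W]=\sum_{j=1}^k(e^{-t_{j-1}}-e^{-t_j})\,\E[r(T)\mid t_{j-1}<T\le t_j].
\]
By continuity, the supremum of this expression may be taken over distinct, positive, finite times. On an interval of length $h$, the conditional density of $T$ is at most
\[
\frac1{n(1-e^{-h/n})}\le\frac1h+\frac1n.
\]
Apply this bound to the nonnegative function $r-r(\infty)$. For all thresholds we obtain
\[
\E[W]\le\ALG(r;\mathbf t)+\frac1n\int_0^\infty\big(r(t)-r(\infty)\big)\,dt.
\]
Letting $n\to\infty$ proves the lemma for $\Gamma_{\rm pro}$.

For $\Gamma_{\rm rev}$, give buyer $i$ the value $\nu(T_i)$, where $\nu(t)=\E[r(T)\mid T\le t]$. This value has finite mean, because $\nu(t)=O(t^{-1/2})$ near zero. With $q(t)=\Prob[T\le t]$, we have $(q\nu)'=q'r$, and hence $\nu'=q'(r-\nu)/q<0$. The value distribution therefore satisfies $1-G(\nu(t))=q(t)$ and $g(\nu(t))=-q'(t)/\nu'(t)$. Its virtual value is
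\[
\phi(\nu(t))=\nu(t)+\frac{q(t)\nu'(t)}{q'(t)}=r(t).
\]
So $G$ is regular, and its optimal revenue is $\OPT(r)$. Equilibrium utilities are nonnegative, since buyers may abstain. By Myerson's identity and Proposition~\ref{prop:eq}(i), the revenue at any symmetric equilibrium is at most $\E[W]$ for some list of at most $k$ thresholds on the rewards $r(T_i)$. The same bound follows. \qed

\subsection*{Proof of Theorem~\ref{thm:sharp}(iii)}

For $\varepsilon>0$, take
\[
r_\varepsilon(t)=\tfrac1\varepsilon\mathbf 1[t<\varepsilon]+\mathbf 1[t<\tfrac14]+\tfrac43\,\mathbf 1[t<1]+1.
\]
Replacing $r$ by $\tilde r$ changes each of $\OPT(r)$ and $\ALG(r;\mathbf t)$ by at most $\int|r-\tilde r|$. So Lemma~\ref{lem:limit} extends to $r_\varepsilon$ by approximation with bounded, continuous, strictly decreasing functions. As $\varepsilon\to0$,
\[
\OPT(r_\varepsilon)\to2+(1-e^{-1/4})+\tfrac43(1-e^{-1})>3.064.
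\]
Put $C=127/48=2.6458\ldots$\,. Since $C/3.064<0.864$, it suffices to show that $\ALG(r_\varepsilon;\mathbf t)\le C$ for all $t_1=x>0$ and $t_2=x+h>x$.

Let $s(x)=(1-e^{-x})/x$, with $s(0)=1$, and let $R(x)=\int_0^xr_\varepsilon$. Then
\[
\ALG(r_\varepsilon;\mathbf t)=R(x)\big(s(x)-e^{-x}s(h)\big)+R(x+h)\,e^{-x}s(h).
\]
Both coefficients are nonnegative, since $s(x)\ge e^{-x}$ and $s(h)\le1$. We may therefore replace $R$ by its upper bound
\[
\bar R(x)=\tfrac{31}{12}+x-\beta(x),\qquad\text{where }\beta(x)=(\tfrac14-x)^++\tfrac43(1-x)^+.
\]
Using $\bar R(x+h)-\bar R(x)\le h+\beta(x)$, we get
\[
\ALG(r_\varepsilon;\mathbf t)\le\Phi(x):=\bar R(x)s(x)+e^{-x}\big(h+\beta(x)\big)s(h).
\]
Fix $h$. We bound $\Phi$ at the breakpoints and then use convexity between them.

\emph{Breakpoints.} Put $y=e^{-h/2}$. For $0\le\beta<6$, the first inequality in \eqref{eq:simpson} and maximization of a quadratic in $y$ give
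\[
(h+\beta)s(h)\le1-y^2+\frac\beta6(1+4y+y^2)\le1+\frac{\beta(2+\beta)}{2(6-\beta)}.
\]
We have $\beta(0)=19/12$, $\beta(1/4)=1$, and $\beta(x)=0$ for $x\ge1$. Hence
\begin{align*}
\Phi(0)&\le2+\tfrac{817}{1272}<2.643,\\
\Phi(\tfrac14)&\le\tfrac{22}3(1-e^{-1/4})+\tfrac{13}{10}e^{-1/4}<2.635,\\
\Phi(x)&\le1+\tfrac{31}{12}s(x)\le1+\tfrac{31}{12}(1-e^{-1})<2.634\qquad(x\ge1).
\end{align*}
All three bounds are below $C$.

\emph{Convexity.} On each of $[0,\frac14]$ and $[\frac14,1]$, write $\bar R(x)=\alpha+\mu x$. Then
\[
e^x(\Phi(x)-C)=\alpha\int_0^1e^{ux}\,du+(\mu-C)e^x+\big(h+\beta(x)\big)s(h),
\]
and the last term is affine in $x$. On $[0,\frac14]$ we have $\alpha=1$ and $\mu=10/3>C$, so this function is convex. On $[\frac14,1]$ we have $\alpha=5/4$ and $\mu-C=7/3-C=-5/16$. There $e^{-(1-u)x}\ge1-(1-u)x\ge u$, so the second derivative is at least
\[
e^x\Big(\frac54\int_0^1u^3\,du-\frac5{16}\Big)=0.
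\]
Thus $e^x(\Phi(x)-C)$ is convex on both intervals and negative at their endpoints. It follows that $\Phi\le C$ everywhere. \qed

\end{document}
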